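# Limits of Gaussian Entanglement Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that local filtering cannot make the covariance-matrix bound on entanglement cost faithful. There are two-mode states of arbitrarily large entanglement cost whose finite-energy outputs all have separable covariance matrices, for any number of copies, any postselected LOCC protocol and any finite number of output modes. The key result is a sharp limit on entanglement swapping: two undistillable links, Gaussian or not, approximate any Gaussian state with the same optimal fidelity as no entanglement at all. The examples follow by applying this limit to the recent counterexample to the PPT-squared conjecture. We further characterize the states that filtering does reveal. With one output mode per party, they are the one-copy distillable states. With any finite number of modes, they are the states that can be filtered to violate one of a one-parameter family of two-qutrit witnesses. As a consequence, a single copy in local dimension $d$ can hide an entanglement of formation $\ln d-O(1)$.

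*Introduction.—* The covariance matrix is the most accessible description of a continuous variable state, and it has recently become a quantitative certificate of entanglement. Adesso [1] proved that the entanglement of formation $E_{\rm F}$ and the entanglement cost $E_{\rm C}$ of a finite-energy two-mode state are at least the Gaussian entanglement of formation $E_{\rm F}^{\rm G}(V)$ [2] of its covariance matrix $V$. Gao and Adesso [3] extended this to any finite number of modes. Gaussian states attain the bound, so no better function of $V$ exists.

Reference [1] therefore proposes to change $V$ first. If a local filter succeeds with probability $P_s$ and leaves the covariance matrix $V_s$, then
$$E_{\rm F}(\rho)\ge E_{\rm C}(\rho)\ge P_s\,E_{\rm F}^{\rm G}(V_s).\tag{1}$$
For the lossy photon-pair states studied there, a suitable filter makes the right-hand side positive whenever $\rho$ is entangled. The question is whether this is true of every entangled state, if arbitrarily many copies and modes may be used.

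There are reasons to expect so. Filtering strengthens other separability criteria [4,5], and many-copy protocols drive non-Gaussian states toward entangled Gaussian ones [6]. Nor is a positive partial transpose (PPT) an obstruction, since multimode covariance matrices can detect bound entanglement [7].

The closest earlier results concern entanglement swapping. Christandl, Müller-Hermes and Wolf [8] showed that two *Gaussian* PPT channels compose to an entanglement-breaking channel. Without Gaussianity, this PPT-squared statement was recently disproved [9], although the composition never carries a secret key [10]. The theorem of Ref. [8] says nothing about Eq. (1), because the filters, and the states they act on, need not be Gaussian.

In this Letter, we answer the question in the negative. We show that swapping two undistillable links never produces an entangled covariance matrix, and we determine exactly how well it approximates each Gaussian state. The existence of an entangled swapped state is the one ingredient we take from Ref. [9]. We then give a necessary and sufficient condition for some filter to make Eq. (1) nontrivial.

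*Main results.—* We use the conventions of Ref. [1]: the vacuum has $V=I/2$, $\rho_V$ is the centered Gaussian state with covariance $V$, and logarithms are natural. A covariance matrix is *separable* if $V\ge\gamma_A\oplus\gamma_B$ for some local covariance matrices, and *entangled* otherwise. Separability of $V$ is equivalent to separability of $\rho_V$ [7], and to $E_{\rm F}^{\rm G}(V)=0$ [2].

A *filter* maps $\rho$ to the normalization of $(K_A\otimes K_B)\rho(K_A\otimes K_B)^\dagger$, with $K_A,K_B$ bounded. An *output* of $\rho$ is any state in the trace-norm closed convex hull of its filtered states. Outputs include everything obtainable by local operations and classical communication (LOCC) with postselection.

A state is *one-copy distillable* if some filter turns it into an entangled two-qubit state. It is *undistillable* if no tensor power is one-copy distillable. PPT states are undistillable [11].

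Swapping two links $\tau_{AC}$ and $\tau'_{C'B}$ produces
$$\sigma_{AB}\propto\langle\chi|\,\tau_{AC}\otimes\tau'_{C'B}\,|\chi\rangle ,\tag{2}$$
where $\chi$ is a vector of the middle station $CC'$. Let $\mathcal S$ be the closed convex hull of all states (2) in which neither link is one-copy distillable. The links may have any dimension. The set $\mathcal S$ contains the separable states. It also contains all outputs of its members, since filters can be absorbed into the links.

Write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ and
$$\Lambda(V)=\max\ \det(\Gamma+\gamma_A\oplus\gamma_B)^{-1/2},\tag{3}$$
where $\Gamma\le V$, $\gamma_A$ and $\gamma_B$ range over pure covariance matrices. This is a squared overlap of pure Gaussian states, so $\Lambda(V)<1$ precisely when $V$ is entangled.

*Theorem 1.—* Consider any finite number of modes per party.

(i) Every finite-energy state in $\mathcal S$ has a separable covariance matrix.

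(ii) For every covariance matrix $V$ and every $k\ge1$,
$$\max_{\sigma\in\mathcal S}F\big(\sigma,\rho_V^{\otimes k}\big)=\Lambda(V)^k,\tag{4}$$
and a separable state attains the maximum.

Part (i) shows that the PPT-squared statement holds whenever the *result* of the swap is Gaussian, whatever the links are. Part (ii) shows that the entanglement in $\mathcal S$ gives no advantage even for approximating a Gaussian state. Neither part follows from the PPT property, since the target may itself be PPT and entangled.

We claim no novelty for Eq. (4) with $\sigma$ restricted to separable states; see Refs. [12,13] for Gaussian optimizers of fidelity and Rényi measures. The new content is that enlarging the separable set to $\mathcal S$ leaves the optimum unchanged.

*Proof strategy.—* The proof has three steps. First, a link that is not one-copy distillable obeys the reduction criterion [14]. Two such links force the swapped state to obey the realignment criterion [15]. This step is elementary, and for PPT links it may well be known. What matters is that it survives every filter.

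Second, realignment after optical loss bounds a whole family of Gaussian operators. Let $Q(\alpha,\beta)\ge0$ be a real quadratic form in the mode amplitudes whose local parts are phase invariant and at most $|\alpha|^2$ and $|\beta|^2$. For $\sigma\in\mathcal S$ with finitely many photons, we prove
$$\operatorname{Tr}\big(\sigma\,{:}e^{-Q}{:}\big)\le1,\tag{5}$$
where the colons denote normal ordering. We use the link between realignment and displacement operators developed in Refs. [5,16]. The first-order term of Eq. (5) in $Q$ gives part (i).

Third, once $\gamma_A,\gamma_B$ are fixed, Eq. (3) becomes a convex determinant maximization. Its Lagrange multiplier supplies a form $Q$ for which Eq. (5) gives exactly the bound in part (ii). Complete proofs are in the Supplemental Material (SM).

*Hidden entanglement.—* We use the following result of Ref. [9], certified independently in Sec. S13 of Ref. [10]. There are maps $M_{10}\to M_6$ and $M_6\to M_{10}$, both completely positive and completely copositive, whose composition has an entangled Choi matrix. Call the normalized matrix $\rho_\star$. It has the form (2) with PPT links, and so do all its tensor powers.

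*Corollary 1.—* There is a nonempty open set of entangled states $\rho$ on $\mathbb C^{10}\otimes\mathbb C^{10}$ such that, for every $n$, all outputs of $\rho^{\otimes n}$ lie in $\mathcal S$. Moreover, there is a constant $c>0$ such that, for every $d=10^k$, some two-mode state with fewer than $d$ photons per mode has the same property and
$$E_{\rm C}(\rho)=c\ln d .\tag{6}$$

For these states the right-hand side of Eq. (1) is zero for every filter, every number of copies and every finite number of output modes. Yet their cost is a fixed fraction of the maximum $\ln d$. By Eq. (4), no Gaussification protocol can take them to an entangled Gaussian state, even approximately and with arbitrarily small success probability.

*Filtering and distillability.—* Our second result describes what filtering does achieve. For $0\le\theta\le\pi/2$, define the two-qutrit witness
$$\begin{aligned}W_\theta={}&\sum_{j=1,2}\Big[|j0\rangle\langle j0|+|0j\rangle\langle 0j|+\cos\theta\,\big(|j0\rangle\langle0j|+{\rm h.c.}\big)\Big]\\&+\sin\theta\,\Big[\big(|12\rangle-|21\rangle\big)\langle00|+{\rm h.c.}\Big].\end{aligned}\tag{7}$$

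*Theorem 2.—* Let $\rho$ be any bipartite state.

(i) It has a finite-energy output with one mode per party and an entangled covariance matrix if and only if it is one-copy distillable.

(ii) It has a finite-energy output with finitely many modes and an entangled covariance matrix if and only if some filter turns it into a two-qutrit state $\sigma$ with $\operatorname{Tr}(W_\theta\sigma)<0$ for some $\theta$. In that case two modes per party suffice.

The proof writes each second-moment witness as a sum of filtered finite-dimensional witnesses. Part (i) explains the photon-pair example of Ref. [1], since every entangled two-qubit state is one-copy distillable. Part (ii) shows that every entangled Gaussian state can be filtered to an entangled pair of qutrits. This complements the distillability of Gaussian states that are not PPT [17].

On a single copy, the hidden entanglement can be almost maximal.

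*Corollary 2.—* There is a constant $c'$ such that, for every $d$, some state on $\mathbb C^d\otimes\mathbb C^d$ has $E_{\rm F}\ge\ln d-c'$, while all finite-energy outputs of one copy, on finitely many modes, have separable covariance matrices.

*Channels and higher moments.—* The obstruction extends to channels. There is a channel with positive entanglement cost such that every state distributed through it by an adaptive, postselected LOCC protocol lies in $\mathcal S$. No test on the covariance matrix of such a state can certify that the channel is not entanglement breaking.

Third moments do not help. Every witness that is a polynomial of degree at most three in the quadratures is nonnegative on the states of $\mathcal S$ with finite moments. By contrast, a quartic witness detects any entangled state on $\mathbb C^d\otimes\mathbb C^d$ after a local encoding into $d$ modes per party. Four is therefore the lowest degree at which local preprocessing and polynomial witnesses detect all finite-dimensional entanglement. The SM proves these statements.

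*Conclusion and Outlook.—* We have determined when the filtered covariance bound is nonzero, and shown that it can miss an unbounded entanglement cost however many copies are available. The same states give no advantage over separable states in approximating any Gaussian state.

Several questions remain. We do not know whether every state hidden at all numbers of copies belongs to $\mathcal S$, nor how close the constant in Eq. (6) can be to one. Our results concern canonical quadratures. They do not cover covariance criteria based on general finite-dimensional uncertainty relations [4].

---

# Supplemental Material

## S1. Preliminaries

Alice has $m_A$ modes $a_j$ and Bob has $m_B$ modes $b_j$. We identify an amplitude $\xi=(\alpha,\beta)\in\mathbb C^{m_A}\oplus\mathbb C^{m_B}$ with the vector of its real and imaginary parts, and write $\xi\cdot\eta=\operatorname{Re}\xi^\dagger\eta$. Every real symmetric matrix then splits into a complex-linear part and an antilinear part. The two kinds of matrices are orthogonal in the trace inner product.

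For a power series $f$ in $\xi,\bar\xi$, the operator ${:}f{:}$ is obtained by replacing $\bar\xi$ with creation operators on the left and $\xi$ with annihilation operators on the right. Between vectors with finitely many photons, only finitely many terms contribute.

We call a state *truncated* if it has at most $M$ photons on each side, for some $M$. Projecting onto this subspace is a filter. As $M\to\infty$, the filtered states converge in trace norm. For a finite-energy state their first and second moments converge too, because quadratic operators are form-bounded by the photon number plus one.

A real quadratic form $Q(\alpha,\beta)\ge0$ is *admissible* if
$$Q(\alpha,0)=\alpha^\dagger h_A\alpha,\qquad Q(0,\beta)=\beta^\dagger h_B\beta$$
for Hermitian matrices $h_A,h_B$. The next lemma restates the second-moment witnesses of Ref. [18].

**Lemma S1.** A finite-energy state has an entangled covariance matrix if and only if, after suitable local Gaussian unitaries, $\langle{:}Q{:}\rangle<0$ for some admissible $Q$.

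*Proof.* For $Q(\xi)=\xi\cdot H\xi$ and mean amplitude $\xi_0$,
$$\langle{:}Q{:}\rangle=\tfrac12\operatorname{Tr}H(V-I/2)+Q(\xi_0).\tag{S1}$$
Suppose $V\ge\gamma_A\oplus\gamma_B$ and $Q$ is admissible. Then Eq. (S1) is at least the sum of the expectations of $a^\dagger h_Aa\ge0$ and $b^\dagger h_Bb\ge0$ in the states $\rho_{\gamma_A}$ and $\rho_{\gamma_B}$. It is therefore nonnegative.

Conversely, the separable covariance matrices form a closed convex set that is stable under adding positive matrices. If $V$ lies outside it, there is $H\ge0$ with
$$\operatorname{Tr}HV<\inf\operatorname{Tr}H(\gamma_A\oplus\gamma_B).$$
Adding a small multiple of $I$, we may assume $H>0$. By Williamson's theorem, local symplectic transformations make both local blocks of $H$ complex-linear, so that $Q$ is admissible. The infimum is at most its vacuum value $\frac12\operatorname{Tr}H$. After centering the state, Eq. (S1) is negative. ∎

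**Lemma S2.** Let $s=m_A+m_B$. Every admissible form can be written as
$$Q(\alpha,\beta)=|M_A\alpha+OM_B\beta|^2,\tag{S2}$$
where $M_A,M_B$ are complex-linear maps into $\mathbb C^s$ with $M_A^\dagger M_A=h_A$ and $M_B^\dagger M_B=h_B$, and $O$ is a real-linear isometry of $\mathbb C^s$.

*Proof.* Since $Q\ge0$, we have $Q=|X\alpha+Y\beta|^2$ for real-linear maps $X,Y$ into $\mathbb R^{2s}$. Let $M_A$ and $M_B$ be $h_A^{1/2}$ and $h_B^{1/2}$, padded with zero rows. Then $|X\alpha|=|M_A\alpha|$ for all $\alpha$, so $X=O_AM_A$ for a real isometry $O_A:\mathbb C^s\to\mathbb R^{2s}$. Likewise $Y=O_BM_B$. Take $O=O_A^{-1}O_B$. ∎

## S2. Proof of Theorem 1

### Swapping and realignment

For finite-dimensional systems, the realignment norm [15] is
$$\|\sigma\|_{\rm R}=\inf\Big\{\sum_j\|X_j\|_2\|Y_j\|_2:\ \sigma=\sum_jX_j\otimes Y_j\Big\}.$$

**Lemma S3.** If $\sigma\in\mathcal S$ is supported on a product of finite-dimensional subspaces, then $\|\sigma\|_{\rm R}\le1$.

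*Proof.* The positive operators on this product with $\|\sigma\|_{\rm R}\le\operatorname{Tr}\sigma$ form a closed convex cone. We may compress $A$ and $B$ to the given subspaces and approximate $\chi$ by vectors of finite Schmidt rank. These operations only filter the links. It thus suffices to prove $\|\sigma\|_{\rm R}\le\operatorname{Tr}\sigma$ for $\sigma=\langle\chi|\tau\otimes\tau'|\chi\rangle$ with finite-dimensional links that are not one-copy distillable.

We first recall why such a link obeys the reduction criterion [14]. With $A_{jk}=|j\rangle\langle k|-|k\rangle\langle j|$,
$$I_A\otimes\tau_C-\tau=\sum_{j<k}(A_{jk}\otimes I)\,\tau^{T_A}(A_{jk}\otimes I)^\dagger .$$
The operator $\tau^{T_A}$ is nonnegative on vectors of Schmidt rank at most two, since otherwise a filter would give a two-qubit state that is not PPT. Each $A_{jk}$ has rank two, so $\tau\le I_A\otimes\tau_C$.

Restrict $C$ to the support of $\tau_C$ and put $\hat\tau=\tau_C^{-1/2}\tau\,\tau_C^{-1/2}$. Then
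$$0\le\hat\tau\le I,\qquad\operatorname{Tr}_A\hat\tau=I_C.$$
Define $\hat\tau'$ in the same way, and take the Schmidt decomposition
$$(\tau_C\otimes\tau'_{C'})^{1/2}\chi=\sum_js_j|jj\rangle .$$
With $X_{jk}=\langle j|\hat\tau|k\rangle$ and $Y_{jk}=\langle j|\hat\tau'|k\rangle$,
$$\sigma=\sum_{j,k}s_js_k\,X_{jk}\otimes Y_{jk},\qquad\operatorname{Tr}\sigma=\sum_js_j^2 .$$
Because $\hat\tau^2\le\hat\tau$, we have $\sum_k\|X_{jk}\|_2^2\le\operatorname{Tr}\langle j|\hat\tau|j\rangle=1$. Similarly $\sum_j\|Y_{jk}\|_2^2\le1$. Hence
$$\|\sigma\|_{\rm R}\le\frac12\sum_{j,k}\Big(s_j^2\|X_{jk}\|_2^2+s_k^2\|Y_{jk}\|_2^2\Big)\le\operatorname{Tr}\sigma .\qquad∎$$

### Gaussian witnesses

**Lemma S4.** If $\sigma\in\mathcal S$ is truncated and $Q$ is admissible with $h_A,h_B\le I$, then $\operatorname{Tr}(\sigma\,{:}e^{-Q}{:})\le1$.

*Proof.* In Eq. (S2), $M_A$ and $M_B$ are now contractions. Passive optics with vacuum ancillas therefore implements local channels that map coherent states as $|\alpha\rangle\mapsto|M_A\alpha\rangle$ and $|\beta\rangle\mapsto|M_B\beta\rangle$. Their adjoints map ${:}f(\alpha,\beta){:}$ to ${:}f(M_A\alpha,M_B\beta){:}$. Thus
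$$\operatorname{Tr}(\sigma\,{:}e^{-Q}{:})=\operatorname{Tr}\big(\sigma'\,{:}e^{-|\alpha+O\beta|^2}{:}\big),$$
where the channel output $\sigma'$ is truncated and belongs to $\mathcal S$.

Let $D$ denote the displacement operator. We have
$$e^{-|z|^2}=\int\frac{d^{2s}\eta}{\pi^s}\,e^{-|\eta|^2+2i\eta\cdot z},\qquad{:}e^{2i\eta\cdot\alpha}{:}=e^{|\eta|^2/2}D(i\eta).$$
Since $|O^{\mathsf T}\eta|=|\eta|$, the Gaussian weights cancel:
$${:}e^{-|\alpha+O\beta|^2}{:}=\int\frac{d^{2s}\eta}{\pi^s}\,D(i\eta)\otimes D(iO^{\mathsf T}\eta).\tag{S3}$$
The integral converges absolutely between vectors with finitely many photons.

Plancherel's identity reads $\pi^{-s}\int|\operatorname{Tr}XD(\eta)|^2d^{2s}\eta=\|X\|_2^2$, and $O$ preserves volume. By Cauchy–Schwarz, the trace of Eq. (S3) against $X\otimes Y$ is at most $\|X\|_2\|Y\|_2$ in modulus. Its trace against $\sigma'$ is therefore at most $\|\sigma'\|_{\rm R}$, which is at most one by Lemma S3. ∎

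### Separability of the covariance matrix

Let $\sigma\in\mathcal S$ be truncated and $Q$ admissible. For small $\epsilon>0$, Lemma S4 applies to $\epsilon Q$ and gives
$$1\ge\operatorname{Tr}(\sigma\,{:}e^{-\epsilon Q}{:})=1-\epsilon\langle{:}Q{:}\rangle+O(\epsilon^2).$$
The middle expression is a polynomial in $\epsilon$, so the expansion is legitimate and $\langle{:}Q{:}\rangle\ge0$. Truncation extends this inequality to all finite-energy states in $\mathcal S$. Since $\mathcal S$ is invariant under local unitaries, Lemma S1 proves part (i).

### Optimal fidelity

*Existence and attainment.* The pure covariance matrices $\Gamma\le V$ form a nonempty compact set of positive definite matrices. On this set, $\det(\Gamma+\gamma_A\oplus\gamma_B)$ diverges uniformly as $\|\gamma_A\oplus\gamma_B\|\to\infty$. The maximum in Eq. (3) is thus attained. Compactness also gives $\Lambda(V+\epsilon I)\to\Lambda(V)$ as $\epsilon\downarrow0$.

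Choose a maximizer and write $\Lambda=\Lambda(V)$. After local symplectic transformations, $\gamma_A\oplus\gamma_B=I/2$. Let $\psi$ be the centered pure state with covariance $\Gamma$, so that $|\langle0|\psi\rangle|^2=\Lambda$. Then
$$\rho_V=\mathbb E\,|\psi_\zeta\rangle\langle\psi_\zeta|,\qquad\psi_\zeta=D(\zeta)\psi,\tag{S4}$$
where $\zeta$ is centered Gaussian with covariance $(V-\Gamma)/2$.

The mixture of coherent states $\mathbb E\,|\zeta\rangle\langle\zeta|$ is separable. By joint concavity of $\sqrt F$, its fidelity with $\rho_V$ is at least $\Lambda$. Its $k$th tensor power therefore achieves at least $\Lambda^k$.

It remains to prove the upper bound. By continuity of the fidelity, we may replace $V$ by $V+\epsilon I$. We may thus assume that $V>\Gamma_1$ for some pure covariance matrix $\Gamma_1$. For the same reason, we may assume that $\sigma$ is truncated in the frame chosen above.

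*The dual certificate.* Let $c=(a,b)$ collect all annihilation operators. Up to a phase,
$$\psi=\sqrt\Lambda\,\exp\big(\tfrac12c^\dagger Tc^\dagger\big)|0\rangle,$$
with $T$ complex symmetric and $\|T\|<1$.

Let $i,j$ belong to the same party. The overlap with the vacuum is stationary under the local Gaussian unitary generated by $y\,c_ic_j-\bar y\,c_i^\dagger c_j^\dagger$. Its derivative is $2\Lambda\operatorname{Re}(yT_{ij})$, and $y\in\mathbb C$ is arbitrary. Hence both local blocks of $T$ vanish.

Define the real symmetric matrices
$$G=(\Gamma+I/2)^{-1},\qquad G_V=(V+I/2)^{-1}.$$
The Husimi function of $\psi$ is $\Lambda e^{-\xi\cdot G\xi}$, so $G\xi=\xi-T\bar\xi$. As $\Gamma$ ranges over all pure covariance matrices, $G$ ranges over all positive definite matrices with $G-I$ antilinear. The constraint $\Gamma\le V$ is equivalent to $G\ge G_V$.

Consequently, our $G$ maximizes the concave function $\ln\det G$ on an affine space, subject to $G\ge G_V$. The matrix $\Gamma_1$ gives a strictly feasible point. The Karush–Kuhn–Tucker conditions provide a real matrix $Z\ge0$ such that
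$$Z(G-G_V)=0,\qquad L:=G^{-1}+Z\ \text{ is complex-linear}.\tag{S5}$$
Set
$$Q(\xi)=\xi\cdot(G-L^{-1})\xi .$$
Since $L\ge G^{-1}$, we have $Q\ge0$. Since the local blocks of $T$ vanish, $Q$ is admissible, and $h_A,h_B$ are the local blocks of $I-L^{-1}\le I$. Lemma S4 therefore applies to $Q$.

Finally, $V-\Gamma=G_V^{-1}-G^{-1}$ and Eq. (S5) give
$$ZG(V-\Gamma)=Z(G-G_V)G_V^{-1}=0.\tag{S6}$$

*The fidelity bound.* Let $e(\xi)=\exp(\sum_j\xi_jc_j^\dagger)|0\rangle$, so that $\langle e(\xi)|e(\eta)\rangle=e^{\xi^\dagger\eta}$. Define an operator $\mathsf K$ on vectors with finitely many photons by matching Taylor coefficients in
$$\mathsf K\,e(\xi)=\exp\big(\tfrac12\xi^{\mathsf T}\bar T\xi\big)\,e(L^{-1/2}\xi).$$
The squared norm of the right-hand side is $e^{|\xi|^2-Q(\xi)}$. Hence $\mathsf K^\dagger\mathsf K={:}e^{-Q}{:}$ as a quadratic form on these vectors.

Normal ordering of $D(\zeta)$ gives
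$$\langle e(\xi)|\psi_\zeta\rangle=\sqrt\Lambda\,\kappa_\zeta\exp\big(\tfrac12\xi^\dagger T\bar\xi+\xi^\dagger G\zeta\big),$$
where
$$\kappa_\zeta=\exp\big(-\tfrac12|\zeta|^2+\tfrac12\zeta^\dagger T\bar\zeta\big),\qquad|\kappa_\zeta|^2=e^{-\zeta\cdot G\zeta}.$$
Put $w_\zeta=\sqrt\Lambda\,\kappa_\zeta\,e(L^{1/2}G\zeta)$. Comparing Taylor coefficients yields $\langle v|\psi_\zeta\rangle=\langle\mathsf Kv|w_\zeta\rangle$ for every $v$ with finitely many photons. Moreover,
$$\|w_\zeta\|^2=\Lambda\,e^{\zeta\cdot(GLG-G)\zeta}=\Lambda\,e^{\zeta\cdot GZG\zeta}.$$
Almost surely $\zeta$ lies in the range of $V-\Gamma$, so Eq. (S6) gives $\|w_\zeta\|^2=\Lambda$.

The operator $\omega=\mathbb E\,|w_\zeta\rangle\langle w_\zeta|$ thus has trace $\Lambda$. By Eq. (S4),
$$\sqrt\sigma\,\rho_V\sqrt\sigma=(\mathsf K\sqrt\sigma)^\dagger\,\omega\,(\mathsf K\sqrt\sigma).$$
Hölder's inequality and Lemma S4 now give
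$$F(\sigma,\rho_V)=\|\sqrt\omega\,\mathsf K\sqrt\sigma\|_1^2\le\Lambda\operatorname{Tr}(\sigma\,{:}e^{-Q}{:})\le\Lambda .$$

For $k$ copies of the target, replace $T,G,G_V,Z$ by their $k$-fold direct sums. The local blocks of $T$ still vanish and Eq. (S5) still holds, while the vacuum overlap becomes $\Lambda^k$. The same calculation gives $F(\sigma,\rho_V^{\otimes k})\le\Lambda^k$. This completes the proof of Theorem 1. ∎

## S3. Proof of Theorem 2

### From quadratures to finite-dimensional witnesses

Set $\alpha_0=\beta_0=1$. An admissible form is a linear combination of the monomials $\bar\alpha_i\alpha_j\bar\beta_k\beta_l$, with indices starting at zero. Replacing each monomial by $|ik\rangle\langle jl|$ defines an operator $w[Q]$ on $\mathbb C^{1+m_A}\otimes\mathbb C^{1+m_B}$.

This is the unique operator whose expectation on $(1,\alpha)\otimes(1,\beta)$ is $Q(\alpha,\beta)$ for all $\alpha,\beta$. In particular, it is nonnegative on separable states.

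**Lemma S5.** A state $\rho$ has a finite-energy output on $m_A+m_B$ modes with an entangled covariance matrix if and only if some filtered state $\sigma$ of $\rho$ has $\operatorname{Tr}(w[Q]\sigma)<0$ for an admissible $Q$ on these modes.

*Proof.* Suppose such an output exists. By Lemma S1 and truncation, $\rho$ has a truncated output $\sigma_1$ with $\operatorname{Tr}(\sigma_1{:}Q{:})<0$.

For each Fock basis vector $|n\rangle$ of Alice, define
$$J_n|0\rangle=|n\rangle,\qquad J_n|i\rangle=a_i^\dagger|n\rangle ,$$
and define $J'_{n'}$ likewise for Bob. With $a_0=I$, we have $\sum_nJ_n|i\rangle\langle j|J_n^\dagger=a_i^\dagger a_j$. Therefore
$${:}Q{:}=\sum_{n,n'}(J_n\otimes J'_{n'})\,w[Q]\,(J_n\otimes J'_{n'})^\dagger .\tag{S7}$$
Only finitely many terms contribute in $\sigma_1$, so one of them has negative expectation. That term is a bounded operator. It is thus also negative on one of the filtered states whose mixtures approximate $\sigma_1$. Composing this filter with $J_n^\dagger\otimes J_{n'}'^{\,\dagger}$ gives the required $\sigma$.

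Conversely, suppose $\operatorname{Tr}(w[Q]\sigma)<0$. Let $E_\epsilon$ map $|0\rangle$ to the vacuum and $|j\rangle$ to $\epsilon$ times the state with one photon in mode $j$. On Alice's side, for $i,j\ge1$,
$$E_\epsilon^\dagger a_i^\dagger a_jE_\epsilon=\epsilon^2|i\rangle\langle j|,\qquad E_\epsilon^\dagger a_j^\dagger E_\epsilon=\epsilon|j\rangle\langle0|,\qquad E_\epsilon^\dagger E_\epsilon=|0\rangle\langle0|+O(\epsilon^2).$$
The same holds for Bob, so
$$(E_\epsilon\otimes E_\epsilon)^\dagger\,{:}Q{:}\,(E_\epsilon\otimes E_\epsilon)=\epsilon^2w[Q]+O(\epsilon^4).$$
For small $\epsilon$, the filtered state has an entangled covariance matrix by Lemma S1. ∎

### One mode per party

Here $w[Q]$ is a two-qubit witness, so a violation shows that $\rho$ is one-copy distillable.

Conversely, an entangled two-qubit state $\sigma$ has $\langle\phi|\sigma^{T_B}|\phi\rangle<0$ for some $\phi$ [11]. Write $\phi=(M\otimes I)\phi_0$, with $\phi_0=|10\rangle-|01\rangle$. The partial transpose of $|\phi_0\rangle\langle\phi_0|$ is $w[Q]$ for the admissible form $Q=|\alpha-\bar\beta|^2$. The filter $M^\dagger\otimes I$ therefore gives a violation, and Lemma S5 proves part (i).

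Since ${:}Q{:}=\widehat D_1-1$, the balanced EPR observable of Ref. [1] already suffices after filtering.

### Any number of modes

On $\mathbb C^2$, define
$$O_\theta\beta=\cos\theta\,(\beta_1,\beta_2)+\sin\theta\,(\bar\beta_2,-\bar\beta_1),\qquad Q_\theta=|\alpha+O_\theta\beta|^2 .$$
The map $O_\theta$ is a real-linear isometry, so $Q_\theta$ is admissible. Expanding the square gives $w[Q_\theta]=W_\theta$. Lemma S5 then proves the "if" direction of part (ii), with two modes per party.

For the other direction we use the Bloch–Messiah normal form [19]. It states that for every real-linear isometry $O$ of $\mathbb C^s$ there are unitaries $U_1,U_2$ such that $U_1OU_2$ is a direct sum of blocks $O_\theta$, with $0\le\theta\le\pi/2$, and one-dimensional blocks $\beta\mapsto\beta$ and $\beta\mapsto\bar\beta$.

The one-dimensional blocks contribute $|\alpha+\beta|^2$ and $|\alpha+\bar\beta|^2$, which are restrictions of $Q_0$ and $Q_{\pi/2}$. By Lemma S2, every admissible form is therefore a finite sum
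$$Q(\alpha,\beta)=\sum_jQ_{\theta_j}(M_{A,j}\alpha,\,M_{B,j}\beta),$$
with complex-linear maps $M_{A,j},M_{B,j}$ into $\mathbb C^2$. Uniqueness of $w[Q]$ gives
$$w[Q]=\sum_jK_j^\dagger W_{\theta_j}K_j,\qquad K_j=(1\oplus M_{A,j})\otimes(1\oplus M_{B,j}).$$
If $\operatorname{Tr}(w[Q]\sigma)<0$, one of the filters $K_j$ gives a two-qutrit state that violates $W_{\theta_j}$. Together with Lemma S5, this proves part (ii). ∎

## S4. Consequences of Theorems 1 and 2

### Proof of Corollary 1

The Choi matrix of a composition has the form (2), with the two Choi matrices as links and $\chi=\sum_j|jj\rangle$. For $\rho_\star$ both links are PPT. Their tensor powers are PPT too, so $\rho_\star^{\otimes n}$ and all its outputs lie in $\mathcal S$.

Consider the states $\rho=(1-\epsilon)\rho_\star+\epsilon\varsigma$, where $\varsigma$ ranges over an open ball of separable states around the maximally mixed state [22]. For fixed small $\epsilon>0$, they form an open set of entangled states. Each is an output of $\rho_\star$, so every output of $\rho^{\otimes n}$ is an output of $\rho_\star^{\otimes n}$.

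Every finite-dimensional entangled state has positive entanglement cost [20], and $E_{\rm C}(\rho_\star^{\otimes k})=kE_{\rm C}(\rho_\star)$. Embedding each side of $\rho_\star^{\otimes k}$ into the lowest $d=10^k$ levels of one mode gives Eq. (6), with $c=E_{\rm C}(\rho_\star)/\ln10$. ∎

### Proof of Corollary 2

Aubrun [21] proved that there is a universal constant $C$ with the following property. For every $d$ and $0<\epsilon<1$, there are $r\le Cd/\epsilon^2$ unitaries $U_j$ such that
$$\Big\|\frac1r\sum_jU_j\,\omega\,U_j^\dagger-\frac Id\Big\|_\infty\le\frac\epsilon d$$
for all states $\omega$. Take $\epsilon=1/18$, let $\rho$ be the Choi state of this channel, and write $d^2\rho=I+X$. Then $|\langle xy|X|xy\rangle|\le\epsilon$ for all unit vectors $x,y$.

For fixed $y$, the Hermitian operator $\langle y|X|y\rangle$ has norm at most $\epsilon$. For unit vectors $x,x'$, the operator $\langle x|X|x'\rangle$ thus has numerical radius at most $\epsilon$, and norm at most $2\epsilon$. Any compression of $X$ to a product of subspaces of dimension at most three has at most $81$ entries, each of modulus at most $2\epsilon$. Its Hilbert–Schmidt norm is at most one.

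The corresponding compression of $I+X$ is separable by the Gurvits–Barnum theorem [22]. Every filter to two qutrits factors through such a compression, so no $W_\theta$ is violated. Theorem 2 gives the claim on covariance matrices.

Since $\rho$ has rank at most $r$, every separable $\varsigma$ satisfies
$$F(\rho,\varsigma)\le r\operatorname{Tr}(\rho\varsigma)\le r(1+\epsilon)/d^2 .$$
The entanglement of formation is at least the relative entropy of entanglement [23], and the relative entropy is at least $-\ln F$. Hence
$$E_{\rm F}(\rho)\ge\ln d-\ln\big[C(1+\epsilon)/\epsilon^2\big].\qquad∎$$

### Channels

Restrict Alice's space to the support of her marginal $\rho_{\star,A}$. Let $\mathcal N$ be the channel whose Choi matrix is
$$\big(\rho_{\star,A}^{-1/2}\otimes I\big)\,\rho_\star\,\big(\rho_{\star,A}^{-1/2}\otimes I\big).$$
Sending half of a suitable pure state through $\mathcal N$ produces $\rho_\star$. Hence $E_{\rm C}(\mathcal N)\ge E_{\rm C}(\rho_\star)>0$.

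Conversely, postselected teleportation through one copy of $\rho_\star$ reproduces one use of $\mathcal N$ exactly. Any adaptive, postselected LOCC protocol with $n$ uses, starting from a separable state, therefore ends in an output of $\rho_\star^{\otimes n}$. This output lies in $\mathcal S$.

### Higher moments

Let $P$ be a Hermitian polynomial in the quadratures, of degree at most three, that is nonnegative on all separable states with finite moments. Its expectation on coherent states is a nonnegative polynomial of degree at most three, so the cubic part vanishes.

The expectation of $P$ in a finite-energy state $\sigma\in\mathcal S$ then equals its expectation in the Gaussian state with the same first and second moments. That state is separable by Theorem 1(i), so the expectation is nonnegative.

Finally, let $W$ be a witness for an entangled state $\rho$ on $\mathbb C^d\otimes\mathbb C^d$. Encode each party's basis vector $|j\rangle$ as one photon in mode $j$, and define
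$$P=\sum_{i,j,k,l}\langle ik|W|jl\rangle\;a_i^\dagger a_j\,b_k^\dagger b_l .$$
On a product state, $\langle P\rangle=\operatorname{Tr}[W(n_A\otimes n_B)]\ge0$, because the matrices $(n_A)_{ji}=\langle a_i^\dagger a_j\rangle$ and $(n_B)_{lk}=\langle b_k^\dagger b_l\rangle$ are positive. On the encoded state, $\langle P\rangle=\operatorname{Tr}(W\rho)<0$. Thus $P$ is a quartic witness that detects $\rho$. ∎
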